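# A Short Stability Proof for GNN-Based Indirect Influencing with Interaction Gain Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the stability theorem of Gardenswartz, Fallin, Nino, and Dixon for indirect influencing with a graph neural network (GNN), after supplying a missing hypothesis. The printed theorem bounds the interaction gain only in magnitude, and it is false without a lower bound. When the mean gain is at least half of the assumed upper bound, we obtain the full conclusion with the original controller, gain conditions, initial set, rate, and ultimate bound. A counterexample shows that one half is the best possible fraction. Any other positive lower bound is covered by changing one constant. The proof uses no Taylor remainder estimate, approximation theorem, or convexity assumption. It requires of the network only that it and its weight Jacobian be continuous.

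## I. Introduction

In herding and related tasks, a team of agents must steer a target that accepts no commands and reacts only to their positions. This indirect influence problem has been studied with switched systems methods [2], implicit control [3], and robust control [4].

Neural networks offer a way to compensate online for unknown interactions. Fallin et al. [5] derived Lyapunov-based update laws for GNNs. Gardenswartz et al. [1] combined such a law with backstepping, and their main result [1, Theorem 5.3] asserts exponential convergence of the tracking and weight errors to a ball. Their proof is the only one we know of. It expands the GNN in its weights, imports a polynomial bound on the Lagrange remainder [5, Lemma 5], and passes that bound and a Jacobian bound through a chain of comparison functions. Derivative bounds of this type are a subject of their own [6].

Two steps of that proof need repair. First, an upper bound on the interaction gain is used as a lower bound. This affects the statement: **the theorem as printed is false**, so no proof can avoid an additional hypothesis. Second, the network residual is bounded by a function that vanishes at zero error, although the residual need not vanish there.

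This work proves the theorem with a lower bound on the gain, which is weaker than what the proof in [1] tacitly uses. The simplification is that the residual does not have to vanish at all. The ultimate bound in [1] already has room for a residual that is merely bounded on bounded sets, and continuity gives this. The analysis of the network can therefore be dropped, leaving one differential inequality and one exit-time argument.

The controller, the constants, the Lyapunov function, and the cancellation of the adaptive term are due to [1]. Dominating a continuous term on a compact set by a large gain is standard in semiglobal stabilization [7]. The estimate of the leakage term is the usual one for $\sigma$-modification [8].

## II. Preliminaries

### A. Notation

Norms are Euclidean, $[N]\triangleq\{1,\dots,N\}$, and $\otimes$ is the Kronecker product. A vector written without its node index is the stack of the node vectors, as in $\eta=[\eta_1^\top,\dots,\eta_N^\top]^\top$.

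### B. Graphs

Fix an undirected graph on $[N]$ with $N\ge2$. Node $i$ has neighbors $\mathcal N_i$ and $\ell$-hop neighbors $\mathcal N_i^{\ell}$. An overline adjoins $i$ to either set. Let $L$ be the graph Laplacian, and put $M\triangleq(L+I_N)\otimes I_p$, where $p$ is the number of weights per node. Since $0\le v^\top Lv\le\sum_{i<j}(v_i-v_j)^2\le N\|v\|^2$ for $v\in\mathbb R^N$,

$$I\preceq M\preceq(N+1)I.\tag{1}$$

### C. Graph Neural Networks

A $k$-layer GNN $\Phi(R,\theta)$ has input $R$, weights $\theta\in\mathbb R^{pN}$, and output $\phi_i(R,\theta)\in\mathbb R^n$ at node $i$. The stability proof assumes only that $\Phi$ and $\partial\Phi/\partial\theta$ are continuous. This holds for the architecture of [1], which composes neighborhood sums, linear layers, and smooth bounded activations.

## III. Problem Formulation

### A. System Dynamics

The influencing nodes $y_i\in\mathbb R^n$ and the target $x_0\in\mathbb R^n$ obey

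$$\dot y_i=f(Q_i)+u_i,\qquad \dot x_0=h(x_0)+\sum_{i}g_i\,(x_0-y_i),\tag{2}$$

where $g_i\triangleq g(x_0,y_i)\in\mathbb R$. The vector $Q_i$ is obtained from $y$ by zeroing the blocks outside $\overline{\mathcal N}_i$. The unknown functions $f,g,h$ are continuous.

**Assumption 3.1.** There are constants $\overline g,\overline h>0$ with $|g|\le\overline g$ and $\|h\|\le\overline h$.

The hypothesis absent from [1] is

$$\frac1N\sum_i g_i\ge\underline g\tag{3}$$

for a constant $\underline g\in(0,\overline g]$. It will be required only on a bounded set of states.

### B. Control Objective

The target should follow a reference $x_d$ of class $\mathcal C^1$.

**Assumption 3.2.** There are constants with $\|x_d(t)\|\le\overline x_d$ and $\|\dot x_d(t)\|\le\overline{\dot x}_d$ for $t\ge t_0$.

For a gain $k_1>0$, the tracking and backstepping errors are

$$e\triangleq x_0-x_d,\qquad \eta_i\triangleq k_1e+x_d-y_i.\tag{4}$$

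In particular, $x_0-y_i=\eta_i-(k_1-1)e$.

## IV. Control Synthesis

This section recalls the design of [1] without change.

### A. Function Approximation

The input at node $i$ is $R_i\triangleq[x_0^\top,Q_i^\top]^\top$. The network approximates the function $H(R)$ with blocks

$$H_i\triangleq k_1h(x_0)-f(Q_i)+k_1\sum_{j\in\overline{\mathcal N}_i}g_j\,(x_0-y_j).$$

Let $\mho\subset\mathbb R^{pN}$ be the compact convex search space, with $0$ in its interior, and let $\overline\theta\triangleq\max_{\theta\in\mho}\|\theta\|>0$. Fix any $\theta^*\in\mho$ and put $\varepsilon\triangleq H(R)-\Phi(R,\theta^*)$. In [1], $\theta^*$ minimizes a regularized loss, but this is not needed here. The weight estimate is $\widehat\theta$, and its error is $\widetilde\theta\triangleq\theta^*-\widehat\theta$.

### B. Control Design

Write $J_{ij}\triangleq\frac{\partial\phi_i}{\partial\theta_j}(R,\widehat\theta)$. With a gain $k_2>0$, the controller is

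$$u_i=k_2\eta_i+\nu_i+(1-k_1)\dot x_d,\qquad \nu_i\triangleq\phi_i(R,\widehat\theta)+\sum_{j\in\mathcal N_i^{k-1}}J_{ij}(\widehat\theta_i-\widehat\theta_j).\tag{5}$$

### C. Adaptive Update Law Design

Let $J_i\triangleq\sum_{j\in\overline{\mathcal N}_i^{k-1}}J_{ij}$ and $J\triangleq\operatorname{blkdiag}\{J_1,\dots,J_N\}$. In stacked form, the update law is

$$\dot{\widehat\theta}=\operatorname{proj}(\aleph),\qquad\aleph\triangleq\Gamma\big(J^\top\eta-k_3M\widehat\theta\big),\tag{6}$$

where $k_3>0$ and $\Gamma$ is block diagonal, symmetric, and positive definite.

As in [1], the projection has the standard properties [9, Lemma E.1]. It is locally Lipschitz, it keeps $\widehat\theta$ in a compact set $\Pi\supseteq\mho$ in which $\widehat\theta$ is initialized, and

$$-\widetilde\theta^\top\Gamma^{-1}\operatorname{proj}(\aleph)\le-\widetilde\theta^\top\Gamma^{-1}\aleph.\tag{7}$$

The set $\Pi$ allows for the projection's boundary layer; [1] identifies it with $\mho$.

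## V. Stability Analysis

Let $z\triangleq[e^\top,\eta^\top,\widetilde\theta^\top]^\top$, and define the network residual

$$\chi_i\triangleq\phi_i(R,\theta^*)-\nu_i-J_i\widetilde\theta_i.$$

This is the $\chi_i$ of [1], written without a Taylor expansion. Differentiating (4) and using $H_i-\nu_i=J_i\widetilde\theta_i+\varepsilon_i+\chi_i$ gives

$$\begin{aligned}\dot e&=h(x_0)-\dot x_d+\sum_ig_i\big(\eta_i-(k_1-1)e\big),\\ \dot\eta_i&=-k_2\eta_i+k_1\sum_{j\notin\overline{\mathcal N}_i}g_j\big(\eta_j-(k_1-1)e\big)+J_i\widetilde\theta_i+\varepsilon_i+\chi_i.\end{aligned}\tag{8}$$

By (4), $\|x_0\|\le\|z\|+\overline x_d$ and $\|y_i\|\le(k_1+1)\|z\|+\overline x_d$. Hence $R\in\mathcal Y(\|z\|)$, where

$$\mathcal Y(s)\triangleq\big\{R:\|R_i\|\le(1+N(k_1+1))s+(1+N)\overline x_d\ \text{ for all }i\big\}.$$

The theorem of [1] is stated in terms of an unspecified strictly increasing function $\rho:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. Its proof requires $\|\chi\|^2\le2\rho(\|z\|)\|z\|^2$. We ask for less, and call a strictly increasing $\rho$ *admissible* if, at every state,

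$$\|\chi\|^2\le2\rho(\|z\|)\big(\|z\|^2+\overline\theta^2\big).\tag{9}$$

Every $\rho$ meeting the requirement of [1] is admissible. That requirement may be impossible to meet, because $\chi_i=\sum_{j\in\mathcal N_i^{k-1}}J_{ij}(\theta_j^*-\theta_i^*)$ at $z=0$. Condition (9) can always be met.

**Lemma 5.1.** There is a continuous, unbounded, admissible $\rho$ that does not depend on $k_2$, $k_3$, $\Gamma$, or $\theta^*$.

*Proof.* The residual is a continuous function of $(R,\widehat\theta,\theta^*)$. Let $m(s)$ be the maximum of $\|\chi\|^2/(2\overline\theta^2)$ on the compact set $\mathcal Y(s)\times\Pi\times\mho$. Since $m$ is nondecreasing, $\rho(s)\triangleq s+\int_s^{s+1}m(\tau)\,d\tau$ is continuous, strictly increasing, unbounded, and at least $m(s)$. ∎

Take the Lyapunov function $V\triangleq\frac12\big(\|e\|^2+\|\eta\|^2+\widetilde\theta^\top\Gamma^{-1}\widetilde\theta\big)$. It satisfies

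$$\lambda_1\|z\|^2\le V\le\lambda_2\|z\|^2,\tag{10}$$

with $\lambda_1\triangleq\frac12\min\{1,\lambda_{\min}(\Gamma^{-1})\}$ and $\lambda_2\triangleq\frac12\max\{1,\lambda_{\max}(\Gamma^{-1})\}$. For $\epsilon_1>0$, define

$$\begin{aligned}a_1&\triangleq(k_1-1)N\underline g-\tfrac12\big(N\overline g+N^3+N+\epsilon_1\big),\\ a_2&\triangleq\tfrac14k_2-k_1\overline g-\tfrac12\overline g^2\big(k_1^4+k_1^2+1\big),\\ \lambda_3&\triangleq\min\{a_1,\ a_2,\ k_3/2\}.\end{aligned}$$

Choosing $k_1$ and then $k_2$ large makes $\lambda_3>0$. Given a rate $\lambda_4\in(0,\lambda_3)$, let $r$ be defined by

$$\rho(r)=k_2(\lambda_3-\lambda_4).\tag{11}$$

As in [1], the right side is taken to lie in the range of $\rho$. There, $r$ is written $\overline\rho^{-1}(k_2(\lambda_3-\lambda_4)-\rho(0))$ with $\overline\rho\triangleq\rho-\rho(0)$. Let $\overline\varepsilon$ bound $\|\varepsilon\|$ on the compact set $\mathcal Y(r)$, and put

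$$\upsilon_0\triangleq\frac{\overline\varepsilon^2}{k_2}+\frac{\overline{\dot x}_d^2}{2N\overline g}+\frac{\overline h^2}{2\epsilon_1},\qquad\upsilon\triangleq\upsilon_0+\tfrac12N(2N+1)^2k_3\overline\theta^2.$$

The domain, initial set, and ultimate ball are

$$\mathcal D\triangleq\{\|z\|\le r\},\quad\mathcal S\triangleq\Big\{\|z\|<\sqrt{\tfrac{\lambda_1}{\lambda_2}}\,r-\sqrt{\tfrac{\upsilon}{\lambda_4}}\Big\},\quad\mathcal U\triangleq\Big\{\|z\|\le\sqrt{\tfrac{\lambda_2\upsilon}{\lambda_1\lambda_4}}\Big\}.$$

**Theorem 5.2.** Let Assumptions 3.1 and 3.2 hold, let $\rho$ be admissible, and let $0<\lambda_4<\lambda_3$. Suppose that (3) holds whenever $z\in\mathcal D$. Then every maximal solution of (2), (5), (6) with $z(t_0)\in\mathcal S$ exists on $[t_0,\infty)$, remains in $\mathcal D$, and satisfies

$$\|z(t)\|^2\le\frac{\lambda_2}{\lambda_1}\left(\frac{\upsilon}{\lambda_4}+\exp\!\Big(-\frac{\lambda_4}{\lambda_2}(t-t_0)\Big)\Big(\|z(t_0)\|^2-\frac{\upsilon}{\lambda_4}\Big)\right).\tag{12}$$

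Thus $z$ converges exponentially to $\mathcal U$. The signals $R$, $u$, $\widehat\theta$, and $\dot{\widehat\theta}$ are bounded.

*Proof.* Let $z\in\mathcal D$. Differentiate $V$ along (6) and (8), and apply (3) and (7). The terms $\pm\eta^\top J\widetilde\theta$ cancel, leaving

$$\dot V\le-(k_1-1)N\underline g\|e\|^2-k_2\|\eta\|^2+\eta^\top c+e^\top(h-\dot x_d)+\eta^\top(\varepsilon+\chi)+k_3\widetilde\theta^\top M\widehat\theta,\tag{13}$$

where $c_i\triangleq g_ie+k_1\sum_{j\notin\overline{\mathcal N}_i}g_j(\eta_j-(k_1-1)e)$.

From $a_1>0$ we get $k_1>1$ and $k_1\overline g>N^2/2\ge2(N-1)$. The first of these gives $\|c_i\|\le k_1\overline g\sum_{j\ne i}\|\eta_j\|+Nk_1^2\overline g\|e\|$. The second, together with $\sum_i\|\eta_i\|\le\sqrt N\|\eta\|$ and Young's inequality, gives

$$\begin{aligned}\eta^\top c&\le(N-1)k_1\overline g\|\eta\|^2+N^{3/2}k_1^2\overline g\|e\|\|\eta\|\\&\le\tfrac12N^3\|e\|^2+\tfrac12\overline g^2(k_1^2+k_1^4)\|\eta\|^2.\end{aligned}$$

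The other three terms satisfy

$$\begin{aligned}e^\top(h-\dot x_d)&\le\tfrac12(\epsilon_1+N\overline g)\|e\|^2+\frac{\overline h^2}{2\epsilon_1}+\frac{\overline{\dot x}_d^2}{2N\overline g},\\ \eta^\top(\varepsilon+\chi)&\le\tfrac34k_2\|\eta\|^2+\frac{\overline\varepsilon^2}{k_2}+\frac{\|\chi\|^2}{2k_2},\\ \widetilde\theta^\top M\widehat\theta&\le\tfrac12(N+1)\overline\theta^2-\tfrac12\|\widetilde\theta\|^2.\end{aligned}$$

The first two are Young's inequality. The third follows from (1) and the identity $2\widetilde\theta^\top M\widehat\theta=\theta^{*\top}M\theta^*-\widetilde\theta^\top M\widetilde\theta-\widehat\theta^\top M\widehat\theta$. Inserting these four bounds in (13) yields

$$\dot V\le-\lambda_3\|z\|^2+\upsilon_0+\tfrac12(N+1)k_3\overline\theta^2+\frac{\|\chi\|^2}{2k_2}.$$

By (9), (11), and $\lambda_3\le k_3/2$, the last term is at most $(\lambda_3-\lambda_4)\|z\|^2+\frac12k_3\overline\theta^2$. Therefore, on $\mathcal D$,

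$$\dot V\le-\lambda_4\|z\|^2+\upsilon_0+\tfrac12(N+2)k_3\overline\theta^2\le-\frac{\lambda_4}{\lambda_2}V+\upsilon.\tag{14}$$

On any interval $[t_0,T]$ during which $z\in\mathcal D$, integrating (14) and using (10) gives (12). The right side of (12) is a convex combination of $\frac{\lambda_2}{\lambda_1}\|z(t_0)\|^2$ and $\frac{\lambda_2\upsilon}{\lambda_1\lambda_4}$. Both numbers are less than $r^2$ because $z(t_0)\in\mathcal S$. So $\|z\|$ starts below $r$ and has no first time of reaching $r$, and (12) holds as long as the solution exists.

For a continuous vector field, solutions exist locally and bounded maximal solutions exist for all forward time [10, Ch. II, Theorems 2.1 and 3.1]. Hence (12) holds on $[t_0,\infty)$. Finally, $R$, $u$, $\widehat\theta$, and $\dot{\widehat\theta}$ are continuous functions of $(z,x_d,\dot x_d)$, which stays in a compact set. ∎

**Remark 5.3 (Recovery of the original statement).** For $\underline g=\overline g/2$,

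$$a_1=\tfrac{k_1}{2}\overline gN-\overline gN-\tfrac12N^3-\tfrac12N-\tfrac{\epsilon_1}2.$$

Then $\lambda_3$, $\upsilon$, $\mathcal D$, $\mathcal S$, $\mathcal U$, and (12) are exactly those of [1, Theorem 5.3]. The condition $\lambda_3>0$ is equivalent to the gain conditions of [1, Proposition 5.2]. The further condition imposed there,

$$\lambda_3>\lambda_4+\frac1{k_2}\rho\Big(\sqrt{\tfrac{\lambda_2\upsilon}{\lambda_1\lambda_4}}\Big),\tag{15}$$

implies $\lambda_4<\lambda_3$ and, by (11), says that $\mathcal S$ is nonempty.

The passage from (26) to (29) in [1] uses (3) with $\underline g=\overline g$, which is stronger than our hypothesis. The Weisfeiler–Leman and strict convexity conditions [1, Assumptions 4.1 and 4.2] are not needed. By (14), the factor $N(2N+1)^2$ in $\upsilon$ may also be lowered to $N+2$.

**Remark 5.4 (The hypotheses can be met).** Suppose that (3) holds everywhere, and fix $0<\lambda_4<\min\{a_1,k_3/2\}$. In the proof of Lemma 5.1, add $\max_{\mathcal Y(s)\times\mho}\|H-\Phi\|^2$ to $m(s)$. Then one may take $\overline\varepsilon^2=\rho(r)\le k_2k_3/2$. As $k_2\to\infty$, the constant $\upsilon$ stays bounded while $r\to\infty$, so $\mathcal S$ eventually contains any given bounded set.

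## VI. Counterexample

This section shows that the constants of [1] fail if the fraction $1/2$ is replaced by any $\alpha\in[0,1/2)$. It is not used in the proof above.

Take two adjacent nodes, $f=0$, $h=0$, $x_d=0$, and

$$g(x_0,y_i)=\alpha+(1-\alpha)\max\{0,\,1-\|x_0\|\},$$

so that $\min g=\alpha$ and $\max g=\overline g=1$. Use the GNN of [1] with $\tanh$ activations. Set $\overline h=\epsilon_1=1$, $\overline x_d=\overline{\dot x}_d=0$, and $\Gamma=I$. Since $\alpha<1/2$, we can fix $k_1>8$ with

$$\delta\triangleq k_1-8-2\alpha(k_1-1)>0.$$

Set $k_3=2k_1$ and $\lambda_4=k_1-8$. All other constants and sets are those of [1], as in Remark 5.3.

**Proposition 6.1.** Fix any continuous, strictly increasing, unbounded $\rho:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. For all sufficiently large $k_2$, and a suitable regularization constant in the loss of [1], this system meets every hypothesis of [1, Theorem 5.3], yet (12) fails for some $z(t_0)\in\mathcal S$. If $\alpha=0$, the solution does not approach $\mathcal U$.

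*Proof.* Here $\lambda_1=\lambda_2=\frac12$, and $\lambda_3=k_1-\frac{15}2>0$ for large $k_2$. Thus $\rho(r)=k_2/2$, and $r\to\infty$ as $k_2\to\infty$.

The function $H$ grows at most linearly, and $\Phi$ is bounded uniformly over $\theta\in\mho$. So we may take $\overline\varepsilon=C(1+r)$ with $C$ independent of $k_2$ and $\theta^*$, which gives $\upsilon/r^2\to0$. Take $k_2$ so large that $r>2$ and

$$\upsilon<\delta r^2/4.\tag{16}$$

Since $\delta\le\lambda_4$, this implies $\sqrt{\upsilon/\lambda_4}<r/2$. Hence (15) holds, and $\mathcal S$ contains the sphere $\|z\|=r/2$.

The two remaining assumptions of [1] also hold. Each $H_i$ is the same continuous function of the node's own feature $R_i$, so $H$ separates no more than the Weisfeiler–Leman test does. The loss is $\int_{\mathcal Y(r)}(\|H-\Phi\|^2+\sigma\|\theta\|^2)\,dR$. Its first term has a bounded Hessian on $\mho$, so the loss is strictly convex for large $\sigma$.

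Start from $\|e(t_0)\|=r/2$, $\eta(t_0)=0$, and $\widehat\theta(t_0)=\theta^*$. Then $g_1=g_2=\alpha$ at $t_0$, so (8) gives

$$\dot V(t_0)=-2\alpha(k_1-1)\,r^2/4.$$

Inequality (12) is an equality at $t_0$. If it held afterwards, comparing right derivatives would give $\dot V(t_0)\le-\lambda_4r^2/4+\upsilon$. This says $\delta r^2/4\le\upsilon$, contrary to (16).

If $\alpha=0$, then $\dot x_0=0$ wherever $\|x_0\|>1$, so the target never moves. Thus $\|z(t)\|\ge r/2$ throughout, while $\mathcal U$ has radius $\sqrt{\upsilon/\lambda_4}<r/2$. ∎

## VII. Conclusion

The stability theorem of [1] holds with its original constants when the mean interaction gain is at least $\overline g/2$ on $\mathcal D$, and no smaller fraction suffices in general. For any other positive lower bound, only the formula for $a_1$ changes. The proof absorbs the network residual into the existing ultimate bound, so it applies to every approximator that is continuous and has a continuous weight Jacobian. Explicit derivative bounds remain useful for evaluating $\rho$ numerically, but the stability argument does not depend on them.
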